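# The optimal worst-case convergence rate of bandwidth-limited compressive sensing over incremental and diffusion networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $J$ nodes hold private linear measurements of an $s$-sparse vector in $\mathbb R^N$, and that only their stacked matrix is known to have restricted isometry constant at most $\delta$. To every fixed communication schedule we attach an integer $r$, its depth, and we put $q=\delta/(1+\sqrt{1-\delta^2})$.

If $1\le r<s$, every protocol that sends at most $\max\{N,s^2\}/(576r^4)$ bits has worst-case mean-squared error at least $\frac12(1-q^2)q^{2r}$ on unit signals, even without noise. Local computation and the content of messages are unrestricted.

Conversely, for fixed $J$ and $\delta$, a thresholding algorithm with momentum attains relative error $q^{r-o(r)}$, plus a noise term, uniformly in $N$, $s$ and the signal. It needs either $\delta<1/\sqrt3$ at order $3s$, with packets of $O(N)$ entries, or any $\delta<1$ at order $C(\delta)Js$, with packets of $O(Js)$ entries.

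For bit budgets to which both results apply, the best contraction factor is therefore $q^{1/(J-1)}$ per hop of an incremental ring and $q^{1/D}$ per diffusion round on a graph of diameter $D$. No fixed schedule has a better rate per transmission than the ring.

**Keywords:** Compressive sensing, incremental and diffusion strategies, convergence rate, communication complexity.

## 1. Introduction

Compressive sensing (CS) recovers a sparse signal from few linear measurements [2]. Under the restricted isometry property (RIP), iterative hard thresholding (IHT) [3] and hard thresholding pursuit (HTP) [4] converge geometrically. In a sensor network, the rows of the sensing matrix belong to different nodes. Each iteration then costs transmissions, so the convergence rate governs both delay and energy.

Azarnia, Tinati, Sharifi and Shiri [1] proposed incremental and diffusion versions of HTP. They bound the contraction in one sweep of a ring by a product of $J$ local factors, and observe that a strong node can compensate for a weak one. Their bound requires a local constant $\delta_{2s}<1$ at every node. In that case each node's exact data already determine the signal. This leaves open how fast a network can converge when cooperation is necessary, and which mode of cooperation is then best.

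Upper bounds are known. The distributed IHT of [5] exchanges $N$-vectors and has factor $1/2$ per network-wide summation, when the stacked matrix has $\delta_{3s}<1/\sqrt{32}$ and norm below one. The greedy method of [6] uses $s$ rounds under local coherence assumptions. Conjugate-gradient and momentum variants of centralized IHT appear in [7,8]. To my knowledge, none of these is known to attain the Chebyshev rate uniformly over sparse signals. The obstacle is that small entries may remain undiscovered until the last iteration.

Lower bounds on rounds mostly restrict the algorithm. Arjevani and Shamir [10] and Scaman et al. [11] split the tridiagonal quadratic of [9] between nodes, and constrain the vectors that a node may form. For arbitrary messages, [10] gives a quadratic bit bound for a single round. The recent bounds [12,13] also prescribe the operations or messages that are allowed. The unrestricted bounds of [14] concern total bits in noisy estimation, and [15] concerns learners that keep limited memory between fresh Gaussian samples. I know of no earlier proof that the Chebyshev rate is optimal for unrestricted multi-round protocols with nearly quadratic communication, even for ordinary least squares.

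This paper contains three results.

- Theorem 1 gives a stable and robust algorithm that attains the Chebyshev rate asymptotically, with no assumption on the smallest nonzero entry.
- Theorem 2 shows that no protocol has a better worst-case rate, unless it sends $\max\{N,s^2\}$ bits up to a polynomial factor in the depth.
- Theorem 3 evaluates the depth of the incremental and diffusion modes, and shows that the ring maximizes depth per transmission.

The lower bound combines the chain of [9,10] with the round-by-round pointer argument of Nisan and Wigderson [16]. Its new step is to let the pointers be unit vectors moved by random isometries, and to measure ignorance of a pointer in transportation distance. The algorithm uses Polyak's momentum [17]. Its analysis rests on the observation that enlarging the active set does not disturb the usual leapfrog energy.

**Notation.** Table 1 lists the recurring symbols. The letters $C,c$ denote positive constants that depend only on $\delta$ and may change between occurrences.

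*Table 1: Symbols*

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or spectral norm; Frobenius norm |
| $z_S$ | $z$ with its entries outside $S$ set to zero |
| $H_s(z)$ | $z$ with only its $s$ largest absolute entries kept |
| $r$, $B$ | Depth of the schedule; total number of bits |
| $\mathrm{KL}$, $I(\cdot\,;\cdot)$ | Relative entropy; mutual information (in nats) |

## 2. Preliminaries

There are $J\ge2$ nodes, and $1\le s\le N$. Node $j$ alone knows the real matrix $A_j$ and the vector
$$y_j=A_jx+e_j .$$
Stacking gives $y=Ax+e$. The constant $\delta_R(A)$ is the least $\delta\ge 0$ such that
$$(1-\delta)\|z\|^2\le\|Az\|^2\le(1+\delta)\|z\|^2$$
for all $R$-sparse $z$. Nothing is assumed about how the rows are divided. For $0<\delta<1$, put
$$q=q(\delta)=\frac{\delta}{1+\sqrt{1-\delta^2}},\qquad\text{so that}\qquad \delta=\frac{2q}{1+q^2}. \tag{1}$$

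A *schedule* specifies in advance the directed links that are active in each of $n$ rounds, and an output node $o$. One use of one link is a *transmission*.

In a *protocol*, each transmission carries a word from a prefix-free set fixed in advance. The word may be any measurable function of the sender's data, the words it received in earlier rounds, and shared randomness. At most $B$ bits are sent in total. Node $o$ computes $\hat x$ from its final view. The schedule and the parameters $N,s,\delta$ are public.

Write $(j,t)\leadsto(j',t')$ if $t\le t'$ and information can travel from $j$ to $j'$ in rounds $t+1,\dots,t'$, with waiting allowed. A sequence of nodes $(j_1,\dots,j_k)$ is *realized at* $(j,t)$ if there are times $t_1,\dots,t_k\ge0$ with
$$(j_1,t_1)\leadsto\cdots\leadsto(j_k,t_k)\leadsto(j,t).$$
Let $\operatorname{dep}(j,t)$ be the largest $k$ such that every sequence of length $k$ is realized at $(j,t)$. The **depth** of the schedule is
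$$r=\operatorname{dep}(o,n).$$

## 3. The proposed approach

We first describe an algorithm that runs on any schedule, and then bound all competing protocols.

### 3.1. Accelerated compressive sensing strategy

#### 3.1.1. The algorithm

The algorithm proceeds by *exchanges*. In one exchange, each node forms a packet from its data and the current common state. The $J$ packets determine the next common state. Nodes forward each packet once along each outgoing link, at the first opportunity. Lemma 1 below shows that the output node completes $r$ exchanges.

Every transmitted number is rounded with error at most $\zeta/(J\sqrt N)$, where $\zeta>0$ is a precision parameter. A sum of $J$ transmitted vectors thus has rounding error of norm at most $\zeta$.

The main subroutine is $\operatorname{Pass}(z;L,b,K)$. It starts with
$$p=q\big(\delta(1+1/L)\big),\qquad z_{-1}=z_0=z,\qquad \Omega_0=\operatorname{supp}z .$$
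For $k=0,\dots,L-1$, it performs one exchange:

1. Node $j$ sends the entries of $A_j^T(y_j-A_jz_k)$ on $\Omega_k$, together with its $K$ largest absolute entries outside $\Omega_k$. Let $\hat g_k$ be the sum of the packets, with omitted entries read as zero.
2. Form $\Omega_{k+1}$ by adding to $\Omega_k$ the indices of the $b$ largest absolute entries of $\hat g_k$ outside $\Omega_k$.
3. Set
$$z_{k+1}=z_k+(1+p^2)(\hat g_k)_{\Omega_{k+1}}+p^2(z_k-z_{k-1}). \tag{2}$$

If fewer than $K$ or $b$ indices remain, all are taken. The pass returns $H_s(z_L)$.

We work under either of two hypotheses. Each comes with a *safe step* of $L_1$ exchanges. The constant $L_1=L_1(\delta)$ is fixed in Appendix A, and $C_0=2L_1^8$.

- **(a)** $\delta_{3s}(A)\le\delta<1/\sqrt3$. A safe step is $L_1$ iterations of $z\leftarrow H_s(z+A^T(y-Az))$, using complete rounded local gradients.
- **(b)** $\delta_{C_0Js}(A)\le\delta<1$. A safe step is $\operatorname{Pass}(z;L_1,sL_1^4,C_0Js)$.

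Put $L=\max\{L_2,\lceil r^{1/10}\rceil\}$, where $L_2=L_2(\delta)$ is sufficiently large. Starting from $z=0$, run $\lfloor r/(L+1)\rfloor$ epochs. Each epoch computes two candidates in parallel, within the same $L$ exchanges:

- the *fast candidate* $\operatorname{Pass}\big(z;L,\lfloor s/(2JL^4)\rfloor,s\big)$;
- the *safe candidate*, obtained from $z$ by $\lfloor L/L_1\rfloor$ safe steps.

In one more exchange, the nodes report their residual norms for both candidates. The candidate with the smaller reported total residual becomes the new $z$. The last $z$ is the output $\hat x$.

#### 3.1.2. Convergence analysis with noise and inexact sparsity

**Theorem 1.** *Assume (a) or (b), and let the schedule have depth $r\ge1$. Let $x\in\mathbb R^N$, and let $S$ index its $s$ largest absolute entries. Then*
$$\|\hat x-x_S\|\le q^r\exp\big(CJ^2r^{10/11}\big)\|x_S\|+C\big(\|Ax_{\bar S}+e\|+\zeta\big). \tag{3}$$
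*Packets have at most $CN$ entries under (a), and at most $CJs$ entries under (b). If $x$ is $s$-sparse, $\|x\|\le1$, $e=0$ and $\zeta=q^r$, then the total number of bits is at most*
$$B_0=\begin{cases}CJ^3rN\,(r+\log(NJ))&\text{under (a)},\\ CJ^4rs\,(r+\log(NJ))&\text{under (b)}.\end{cases}$$

The proof is in Appendix A.

The coefficient of $\|x_S\|$ does not depend on $N$, $s$ or the sizes of the entries. For example, at $\delta=1/2$ the limiting factor per exchange is $q\approx0.27$. The standard IHT estimate gives $\sqrt3\,\delta\approx0.87$.

### 3.2. A limit on all strategies

#### 3.2.1. Convergence analysis in the noise-free case

**Theorem 2.** *Let $0<\delta<1$. Consider any protocol that sends at most $B\ge1$ bits on a schedule of depth $r$, and let $m$ be an integer with $r<m\le s$. There is a noise-free instance with an $s$-sparse unit vector $x$, and with $\delta_R(A)\le\delta$ for every $R$, such that*
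$$\mathbb E\|\hat x-x\|^2\ge\big(q^{2r}-q^{2m}\big)\left(1-6rm\sqrt{\frac{B}{\max\{N,s^2\}}}\right). \tag{4}$$

The proof is in Appendix B.

The theorem covers exact local pursuit steps, sketches, nonlinear encodings and exhaustive local search. Some restriction on $B$ is necessary, because a schedule of depth one can deliver all the data to the output node.

#### 3.2.2. Compressive matrices and least squares

The hard matrices are square, but they can be made compressive. For $R\ge s$, they map $R$-sparse vectors to $2R$-sparse vectors. Pad each $(A_j,y_j)$ with zero rows, and multiply it by one fixed matrix with $\delta_{2R}\le\eta<1$. Such a matrix exists with $O(\eta^{-2}R\log(eN/R))$ rows when $2R\le N$ [2, Chapter 9]. The new stacked matrix has $\delta_R\le\delta+2\eta$. Each node can make this change locally, so (4) still holds.

For $s=N$, the problem is a linear system whose Gram matrix has condition number at most $\kappa=(1+\delta)/(1-\delta)$. Here $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Two nodes that talk for $r\ge1$ rounds form a schedule of depth $r$. Taking $m=r+\lceil\sqrt\kappa\,\rceil$ gives
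$$\mathbb E\|\hat x-x\|^2\ge0.4\,q^{2r}\qquad\text{whenever}\qquad 1\le B\le\frac{N^2}{144\,r^2m^2}.$$
Thus, for $\kappa\ge2$ and $\varepsilon\le1/4$, root-mean-square error $\varepsilon$ requires $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds within this nearly quadratic budget. No structural assumption on the algorithm is needed.

## 4. Results for the two cooperation modes

In the incremental mode, round $t$ consists of one transmission, from node $t$ to node $t+1$ modulo $J$. The last receiver gives the output. In the diffusion mode, every edge of a connected graph is active in both directions in every round.

**Theorem 3.** *Every schedule with $M$ transmissions has $r\le\lfloor M/(J-1)\rfloor$, and the incremental mode attains equality. Diffusion for $n$ rounds on a graph of diameter $D$ has $\lfloor n/D\rfloor\le r\le\lfloor n/D\rfloor+1$.*

The proof is in Appendix C.

Fix hypothesis (a) or (b). Let $\mathcal R$ be the minimax root-mean-square error of $B$-bit protocols on a given schedule. The maximum is over noise-free instances that satisfy the hypothesis, with $x$ $s$-sparse and $\|x\|\le1$. Theorem 1, together with Theorem 2 for $m=r+1$, gives the following.

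**Corollary.** *If $1\le r<s$ and $B_0\le B\le\max\{N,s^2\}/(576r^4)$, then*
$$\sqrt{\frac{1-q^2}{2}}\;q^r\le\mathcal R\le q^r\exp\big(CJ^2r^{10/11}\big).$$
*In particular, $\mathcal R^{1/r}\to q$ as $r\to\infty$ within these conditions, with $J$ and $\delta$ fixed.*

Since $\max\{N,s^2\}\ge s\sqrt N$, the range of budgets under (b) is nonempty once $N$ is large in terms of $r,J,\delta$. Under (a), it is nonempty once $s^2/(N\log N)$ is large. Table 2 gives the resulting rates.

*Table 2: Optimal limiting contraction factors in the range of the corollary*

| Mode | Unit | Factor |
|---|---|---|
| Incremental | One hop | $q^{1/(J-1)}$ |
| Incremental | One sweep | $q^{J/(J-1)}$ |
| Diffusion, diameter $D$ | One round | $q^{1/D}$ |
| Best fixed schedule | One transmission | $q^{1/(J-1)}$ |

The product of $J$ contractions obtained in [1] therefore cannot extend to networks that satisfy the RIP only collectively. In such networks, a sweep is worth little more than one contraction. The incremental mode is nevertheless the most economical per transmission.

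## 5. Conclusions

For private sensing matrices, fixed schedules and the budgets of the corollary, the optimal worst-case convergence rate depends on the network only through its depth. Under hypothesis (b), sparse packets attain this rate.

The result concerns the limiting rate. The subexponential factor in (3) is not optimized, and no claim is made about short runs or about typical random matrices. It remains open whether $\max\{N,s^2\}$ in Theorem 2 can be raised to $Ns$.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *If $\operatorname{dep}(j,t)\ge k\ge1$, then for every node $j'$ there is a time $t'$ with $(j',t')\leadsto(j,t)$ and $\operatorname{dep}(j',t')\ge k-1$. Consequently, node $j$ holds all packets of the first $k$ exchanges at time $t$.*

*Proof.* Let $t'$ be the latest time with $(j',t')\leadsto(j,t)$. Any sequence of length $k-1$, followed by $j'$, is realized at $(j,t)$. The shorter sequence is therefore realized at $(j',t')$. By induction, node $j'$ has formed its first $k$ packets by time $t'$, and forwarding delivers them to $j$. ∎

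**Lemma 2.** *Let $L\ge L_0(\delta)$, and suppose that*
$$J(b+h)L^4\le K,\qquad hL^4\le b+1,\qquad R\ge\max\{K,\,s+Lb+h\},\qquad\delta_R(A)\le\delta .$$
*Let $z$ and $x'$ be $s$-sparse, and suppose that $x'$ has at most $h$ nonzero entries outside $\operatorname{supp}z$. Write $y=Ax'+e'$ and $\nu'=\|e'\|+\zeta$. Then*
$$\|x'-\operatorname{Pass}(z;L,b,K)\|\le CL\big(q^L\|x'-z\|+\nu'\big). \tag{A.1}$$

*Proof.* Put $\delta'=\delta(1+1/L)$, and choose $L_0$ so that $\delta'\le(1+\delta)/2$. Then $q\le p\le q(1+C/L)$, and $p$ is bounded away from one. Define
$$H=\operatorname{supp}x'\setminus\Omega_0,\qquad V_k=\Omega_{k+1}\cup H,\qquad u_k=x'-z_k,\qquad\Theta_k=\|u_k\|+\nu'.$$
All the $u_k$ are supported in $\Omega_L\cup H$, which has at most $R$ elements.

*Step 1: the gradient error.* For every set $T$ of at most $R$ indices, $\|(A^Tv)_T\|\le\sqrt2\|v\|$. The same holds for each $A_j$. Also,
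$$\sqrt2\,\|y-Az_k\|+\zeta\le2\Theta_k .$$

An entry omitted by node $j$ is no larger than each of $K$ transmitted entries. It is therefore at most $\sqrt{2/K}\,\|y_j-A_jz_k\|$ in absolute value. By Cauchy–Schwarz, the total omission in any coordinate is at most
$$\tau_k=2\sqrt{J/K}\;\Theta_k,\qquad\text{and}\qquad\sqrt{b+h}\;\tau_k\le2\Theta_k/L^2 .$$
Nothing is omitted on $\Omega_k$, and $|V_k\setminus\Omega_k|\le b+h$. Hence
$$\|(\hat g_k-A^TAu_k)_{V_k}\|\le2\nu'+2\Theta_k/L^2 .$$

Now take $i\in H\setminus\Omega_{k+1}$. Among $i$ and the $b$ indices just selected, $i$ has the smallest absolute entry of $\hat g_k$. Thus
$$|\hat g_{k,i}|\le\frac{2\Theta_k}{\sqrt{b+1}}+\tau_k ,$$
and so $\|(\hat g_k)_{H\setminus\Omega_{k+1}}\|\le4\Theta_k/L^2$. Together, these bounds show that $f_k=(\hat g_k)_{\Omega_{k+1}}-(A^TAu_k)_{V_k}$ satisfies
$$\|f_k\|\le6\|u_k\|/L^2+8\nu'. \tag{A.2}$$

*Step 2: the energy.* Put $w_k=p^{-k}u_k$ and $X=(I-A^TA)/\delta'$. Since $(1+p^2)\delta'=2p$, equation (2) gives
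$$(w_{k+1}+w_{k-1}-2Xw_k)_{V_k}=-(1+p^2)p^{-k-1}f_k. \tag{A.3}$$
Define
$$\mathcal E_k=\|w_k\|^2+\|w_{k-1}\|^2-2\langle w_k,Xw_{k-1}\rangle .$$
The principal submatrix of $X$ on $\Omega_L\cup H$ has norm at most $L/(L+1)$. Therefore
$$\mathcal E_k\ge\frac{\|w_k\|^2+\|w_{k-1}\|^2}{L+1},\qquad\mathcal E_0\le4\|u_0\|^2. \tag{A.4}$$
By symmetry of $X$,
$$\mathcal E_{k+1}-\mathcal E_k=\langle w_{k+1}-w_{k-1},\;w_{k+1}+w_{k-1}-2Xw_k\rangle .$$
The first factor is supported in $V_k$. Hence (A.3) suffices to evaluate this difference, however large the gradient is outside $V_k$.

By (A.4), the first factor has norm at most $\sqrt{L+1}\,(\sqrt{\mathcal E_{k+1}}+\sqrt{\mathcal E_k})$. Using (A.2), (A.3) and (A.4), we obtain
$$\sqrt{\mathcal E_{k+1}}\le\Big(1+\frac{12(L+1)}{pL^2}\Big)\sqrt{\mathcal E_k}+16\sqrt{L+1}\;p^{-k-1}\nu'.$$
The $L$-th power of the bracket is at most $e^{24/q}$. Moreover, $p^L\le Cq^L$ and $\sum_{k\ge0}p^k\le C$. Thus
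$$\|u_L\|\le p^L\sqrt{(L+1)\mathcal E_L}\le CL\big(q^L\|u_0\|+\nu'\big).$$
Since $x'$ is $s$-sparse, applying $H_s$ at most doubles the error. ∎

**Proof of Theorem 1.** Replace $x$ by $x_S$ and $e$ by $Ax_{\bar S}+e$, and put $\nu=\|e\|+\zeta$.

*Safe steps.* We claim that $L_1$ can be chosen so that a safe step maps any $s$-sparse $z$ to some $z^+$ with
$$\|x-z^+\|\le\tfrac12\|x-z\|+C\nu. \tag{A.5}$$
Under (b), apply Lemma 2 with $x'=x$ and $h=s$. Choose $L_1\ge L_0$ with $CL_1q^{L_1}\le\frac12$.

Under (a), we use the standard argument of [4]. If $T$ indexes the $s$ largest absolute entries of $v$, then $\|v_{S\setminus T}\|\le\|v_{T\setminus S}\|$. This gives $\|x_{S\setminus T}\|\le\sqrt2\|(v-x)_{S\triangle T}\|$, and hence
$$\|x-H_s(v)\|\le\sqrt3\,\|(v-x)_{S\cup T}\| .$$
One IHT iteration therefore has error at most $\sqrt3\,\delta\|x-z\|+C\nu$. Choose $L_1$ with $(\sqrt3\,\delta)^{L_1}\le\frac12$.

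*All epochs.* Let $z^{(\ell)}$ be the estimate after $\ell$ epochs, and put $E_\ell=\|x-z^{(\ell)}\|$. Both candidates are $s$-sparse, $\delta_{2s}(A)\le\delta$, and their total residual norms are known to within $\zeta$. Hence
$$E_{\ell+1}\le C\big(\text{smaller of the two candidate errors}+\nu\big). \tag{A.6}$$
By (A.5), this is at most $C(2^{-\lfloor L/L_1\rfloor}E_\ell+\nu)$. For suitable $c$ and large $L_2$, we therefore have $e^{-cL}\le\frac12$ and
$$E_{\ell+1}\le e^{-cL}E_\ell+C\nu\quad\text{always},\qquad E_{\ell+1}\le e^{-cL}E_\ell\quad\text{if }\nu<q^LE_\ell. \tag{A.7}$$
Let $\ell_1$ be the first index with $q^LE_{\ell_1}\le\nu$, or infinity if there is none.

*Good epochs.* Put $\beta=1/(2JL^8)$. For $\ell<\ell_1$, let
$$F_\ell=\{i\notin\operatorname{supp}z^{(\ell)}:\ |x_i|>q^LE_\ell/\sqrt s\}.$$
Call epoch $\ell$ *good* if $|F_\ell|\le\beta s$, and *bad* otherwise.

In a good epoch, let $x'$ be the restriction of $x$ to $\operatorname{supp}z^{(\ell)}\cup F_\ell$. Then
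$$\|x-x'\|\le q^LE_\ell,\qquad\|x'-z^{(\ell)}\|\le E_\ell,\qquad\|y-Ax'\|\le\|e\|+\sqrt2\,q^LE_\ell .$$
The fast pass satisfies the hypotheses of Lemma 2 with $h=\beta s$ and $R=2s$. By (A.1) and (A.6),
$$E_{\ell+1}\le\gamma E_\ell,\qquad\gamma=CLq^L. \tag{A.8}$$
We take $L_2$ large enough that $\gamma\le1$.

*Bad epochs.* We have $\sum_{i\in F_\ell}x_i^2\le E_\ell^2$. So at most $\beta s/2$ members of $F_\ell$ satisfy $|x_i|>E_\ell\sqrt{2/(\beta s)}$. In a bad epoch, more than $\beta s/2$ indices must therefore satisfy
$$q^L<\frac{\sqrt s\,|x_i|}{E_\ell}\le\sqrt{2/\beta}. \tag{A.9}$$
Before $\ell_1$, the error is multiplied by at most $e^{-cL}$ in every epoch. A fixed index can thus satisfy (A.9) in at most
$$1+\frac{\ln\big(q^{-L}\sqrt{2/\beta}\,\big)}{cL}\le CJ$$
epochs. Only the $s$ indices of $S$ can occur. The number of bad epochs is consequently at most $\ell_{\rm bad}=CJ^2L^8$.

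*Conclusion.* For $\ell\le\ell_1$, we now have $E_\ell\le\gamma^{\ell-\ell_{\rm bad}}\|x\|$. Put $\ell_*=\lfloor r/(L+1)\rfloor$ and $\ell_0=\lceil\ln(1/q)/c\rceil$.

If $\ell_1\le\ell_*-\ell_0$, then (A.7) gives $E_{\ell_*}\le C\nu$. Otherwise, apply the preceding bound at $\ell=\max\{0,\ell_*-\ell_0\}$ and then use (A.7). In both cases,
$$E_{\ell_*}\le\gamma^{\ell_*-\ell_0-\ell_{\rm bad}}\|x\|+C\nu\le q^r\exp\Big(C\,\frac{r\ln L}{L}+CJ^2L^9\Big)\|x\|+C\nu .$$
The choice of $L$ gives (3).

*Communication.* The packet sizes follow from the parameters. Under the last assumptions of the theorem, (A.7) bounds the epoch estimates by $C$, and (A.5) does the same after each safe step. Every pass has $Jb\le K$, so
$$\|(\hat g_k)_{\Omega_{k+1}}\|\le C(1+\|z_k\|),$$
even in a bad epoch. All transmitted numbers are therefore at most $C^L$ in absolute value. An entry and its index need at most $C(r+\log(NJ))$ bits. There are at most $rJ$ packets, and each crosses at most $J^2$ links. This gives $B_0$. ∎

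## Appendix B. Proof of Theorem 2

We use two groups $\mathcal G$ of $d\times d$ orthogonal matrices. Each acts transitively on a set of unit vectors, called *pointers*.

- **Signed permutations** act on the signed coordinate vectors. Put $\omega=\sqrt{8/d}$.
- **Rotations** in $SO(d)$, with $d\ge3$, act on the unit sphere. Put $\omega=\sqrt{8/(d(d-2))}$.

Let $\mu$ be the uniform law on pointers; it has mean zero. For a law $P$ on pointers, let $W(P)$ be the least value of $\mathbb E\|v-v^*\|$ over couplings of $v\sim P$ and $v^*\sim\mu$.

We need two classical transportation inequalities. Let $O$ be a random element of $\mathcal G$ with relative entropy $\Lambda$ from the uniform law. Then $O$ can be coupled with a uniform $O^*$ so that
$$\mathbb E\|O-O^*\|_F^2\le\frac{8\Lambda}{d-2}\qquad\text{for rotations}, \tag{B.1}$$
$$\mathbb E\,\#\{\text{columns in which }O\text{ and }O^*\text{ differ}\}\le\sqrt{2d\Lambda}\qquad\text{for signed permutations}. \tag{B.2}$$

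Inequality (B.1) is Talagrand's inequality [18] for $SO(d)$, whose Ricci curvature in the Frobenius metric is $(d-2)/4$ [19].

Inequality (B.2) follows from Maurey's martingale argument [20]. Reveal the columns one at a time. The conditional laws for two values of the next column can be coupled so that at most two columns differ. Hoeffding's lemma then gives
$$\mathbb Ee^{\theta(\phi-\mathbb E\phi)}\le e^{d\theta^2/2}$$
for every $\phi$ that is 1-Lipschitz in this Hamming distance. By the Bobkov–Götze duality [21], this is equivalent to (B.2).

**Lemma 3.** *Let a pointer $v$ and a matrix $O\in\mathcal G$ be independent, and let $O$ have relative entropy $\Lambda$ from the uniform law. Then*
$$\mathbb E_v\,W\big(\operatorname{law}(Ov\mid v)\big)\le W(\operatorname{law}v)+\omega\sqrt\Lambda .$$

*Proof.* Take an optimal coupling $(v,v^*)$. Independently, take the coupling $(O,O^*)$ above. Given $(v,v^*)$, the pointer $O^*v^*$ is uniform. The left side is therefore at most
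$$\mathbb E\|Ov-O^*v^*\|\le\mathbb E\|v-v^*\|+\mathbb E\|(O-O^*)v^*\| .$$
Here $v^*$ is uniform and independent of $(O,O^*)$. For rotations, the last term is at most $(\mathbb E\|O-O^*\|_F^2/d)^{1/2}$. For signed permutations, it is at most $2/d$ times the expected number of differing columns. Now apply (B.1) or (B.2). ∎

**Proof of Theorem 2.**

*Step 1: the group.* If $r=0$ or $N\ge s^2$, use signed permutations with $d=\lfloor N/m\rfloor\ge N/(2m)$. Then $\omega^2\le16m/N$.

Otherwise, use rotations with $d=\lfloor s/m\rfloor$. If $d\le2$, the right side of (4) is negative, and there is nothing to prove. If $d\ge3$, then $d(d-2)\ge\frac3{16}(d+1)^2$, so $\omega^2\le128m^2/(3s^2)$.

In every remaining case,
$$r\omega\sqrt{B\ln2}\le6rm\sqrt{B/\max\{N,s^2\}}. \tag{B.3}$$

*Step 2: the instance.* Choose a sequence $(j_1,\dots,j_{r+1})$ that is not realized at $(o,n)$. Consecutive terms are distinct. Otherwise, deleting a repetition would give a realized sequence of length $r$, and restoring it would take no time.

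Fix a pointer $v_0$. Draw independent uniform $O_1,\dots,O_{r+1}\in\mathcal G$, set $O_k=I$ for $r+1<k\le m$, and put $v_k=O_kv_{k-1}$.

Divide the first $md$ coordinates into blocks $z^{[1]},\dots,z^{[m]}$. Define $U$ by
$$(Uz)^{[k]}=O_kz^{[k-1]}\qquad(2\le k\le m),$$
with all other entries of $Uz$ equal to zero. Let
$$A=\frac{I-qU}{\sqrt{1+q^2}},\qquad x^{[k]}=\sigma q^{k-1}v_k,\qquad\sigma^2=\frac{1-q^2}{1-q^{2m}},$$
and let the remaining entries of $x$ vanish. Then $x$ is an $s$-sparse unit vector. Since $\|U\|\le1$, the squared singular values of $A$ lie between
$$\frac{(1-q)^2}{1+q^2}=1-\delta\qquad\text{and}\qquad\frac{(1+q)^2}{1+q^2}=1+\delta .$$

The vector $y=Ax$ vanishes outside its first block, which is a fixed multiple of $v_1$. For $k\le r+1$, give row block $k$ of $(A,y)$ to node $j_k$. All other rows are deterministic, and we give them to node 1. The data of node $j$ are then a function of
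$$Z_j=(O_k:\ k\le r+1,\ j_k=j).$$
The variables $Z_1,\dots,Z_J$ are independent.

It suffices to bound the average error over this random instance. We may therefore fix the shared randomness.

*Step 3: levels of messages.* Let the *level* of $(j,t)$ be the largest $k\le r+1$ for which $(j_1,\dots,j_k)$ is realized at $(j,t)$. A message sent by $j$ in round $t$ is given the level of $(j,t-1)$. Levels depend only on the schedule, and they have three properties:

1. A message depends only on its sender's input and on earlier messages of the same or lower level.
2. For $k\le r$, node $j_{k+1}$ never has level $k$, because its own state would extend the sequence. It therefore sends no message of level $k$.
3. The state $(o,n)$ has level $r$. In particular, $o\ne j_{r+1}$.

Let $\Pi_k$ be the collection of messages of level at most $k$. It takes at most $2^B$ values. We claim that
$$Z_1,\dots,Z_J\ \text{ are independent given }(v_1,\dots,v_k,\Pi_l),\qquad 0\le k,l\le r. \tag{B.4}$$
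Given $v_1,\dots,v_k$, the matrices remain independent: each $O_i$ with $i\le k$ is uniform subject to $O_iv_{i-1}=v_i$, and the later random ones are uniform. By property 1, fixing $\Pi_l$ imposes a separate condition on each $Z_j$. Conditioning on such a product event preserves independence. This proves (B.4).

*Step 4: the next pointer stays nearly uniform.* For $0\le k\le r$, define
$$Y_k=(v_1,\dots,v_k,\Pi_k),\qquad\varepsilon_k=\mathbb E\,W\big(\operatorname{law}(v_{k+1}\mid Y_k)\big).$$
By properties 1 and 2, $\Pi_0$ does not depend on $Z_{j_1}$. Hence $\varepsilon_0=0$.

Let $1\le k\le r$. Given $Y_{k-1}$, the pointer $v_k$ is a function of $Z_{j_k}$, while $O_{k+1}$ is part of $Z_{j_{k+1}}$. Since $j_k\ne j_{k+1}$, they are conditionally independent by (B.4).

The matrix $O_{k+1}$ is independent of $v_1,\dots,v_{k-1}$. Its average conditional relative entropy from the uniform law is therefore
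$$I(O_{k+1};Y_{k-1})=I(O_{k+1};\Pi_{k-1}\mid v_1,\dots,v_{k-1})\le B\ln2 .$$
Apply Lemma 3 conditionally on $Y_{k-1}$, and then use Jensen's inequality:
$$\mathbb E\,W\big(\operatorname{law}(v_{k+1}\mid Y_{k-1},v_k)\big)\le\varepsilon_{k-1}+\omega\sqrt{B\ln2}. \tag{B.5}$$

Given $(Y_{k-1},v_k)$, the pointer $v_{k+1}$ is a function of $Z_{j_{k+1}}$. By properties 1 and 2, the messages of level $k$ are functions of the other nodes' inputs. By (B.4), revealing these messages does not change the conditional law of $v_{k+1}$. So the left side of (B.5) equals $\varepsilon_k$, and induction gives
$$\varepsilon_r\le r\omega\sqrt{B\ln2}. \tag{B.6}$$

*Step 5: the error.* The output is a function of $(\Pi_r,Z_o)$. By property 3 and (B.4),
$$\bar v:=\mathbb E[v_{r+1}\mid Y_r,Z_o]=\mathbb E[v_{r+1}\mid Y_r].$$
Since $\mu$ has mean zero and $\|\bar v\|\le1$, we have
$$\mathbb E\|\bar v\|^2\le\mathbb E\|\bar v\|\le\varepsilon_r .$$
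For $r<k\le m$, block $k$ of $x$ equals $\sigma q^{k-1}v_{r+1}$. The conditional mean minimizes the squared error, so
$$\mathbb E\|\hat x-x\|^2\ge\sum_{k=r+1}^m\sigma^2q^{2k-2}\big(1-\mathbb E\|\bar v\|^2\big)\ge(q^{2r}-q^{2m})(1-\varepsilon_r).$$
Combining this with (B.3) and (B.6) proves (4). ∎

## Appendix C. Proof of Theorem 3

Place the transmissions of each round one after another. This cannot decrease the depth, so we may assume one transmission per round. The depth of a node changes only when that node receives a transmission.

Let $t_k$ be the first time at which some node has depth at least $k$. Reaching depth one requires all $J-1$ other nodes to have transmitted, so $t_1\ge J-1$.

At time $t_k$, with $k\ge1$, only the latest receiver has depth at least $k$. By Lemma 1, every node has depth at least $k$ at time $t_{k+1}$. Each of the other $J-1$ nodes must therefore receive a transmission in between. Hence $t_{k+1}\ge t_k+J-1$, and $M\ge r(J-1)$.

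In the incremental mode, the circulating message reaches any prescribed node within $J-1$ hops. Every sequence of length $\lfloor M/(J-1)\rfloor$ is thus realized at the last receiver, which gives equality.

In the diffusion mode, any sequence of length $k$, followed by $o$, can be traversed in $kD$ rounds. A sequence that alternates between two nodes at distance $D$ needs at least $(k-1)D$ rounds. These two facts give the stated bounds. ∎
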